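# Parabolic splines and exact optimization for a point mass with ℓ∞ bounds among separated convex polyhedra in ℝ³

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Mayer problem on a bounded time interval for the inclusion $x''\in[-1,1]^3$ with viability constraints $x\in M$, $x'\in[-V,V]^3$, where $M$ is polyhedral and nonconvex. Suppose first that $M$ is the complement of finitely many convex polyhedra at positive distances from one another. We prove that every viable arc can be replaced, with the same duration and end states, by a viable arc with an explicitly bounded number of parabolic pieces. This gives a finite-dimensional necessary and sufficient optimality condition and, for rational data, an exact algorithm. In a general polyhedral domain, finitely many pieces suffice for every arc that does not come to rest at one of finitely many vertices, called corners. An exact algorithm then terminates whenever no optimal arc stops at a corner. An example whose unique time-optimal arc switches infinitely often shows that corners are a real obstruction to the finite reduction.

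**Key words:** Second order differential inclusions, viability constraints, Mayer problem, bang-bang principle, kinodynamic planning, chattering

## 1. Introduction

Viability theory concerns motions that must remain in a prescribed set [1]. For second order inclusions, the existence of such motions was studied by Cornet and Haddad [9] and by Auslender and Mechler [2]. Çiçek and Mahmudov [8] consider the corresponding Mayer problem with constraints on position and velocity. They analyze a discrete approximation, pass formally to the limit, and obtain sufficient conditions of Euler–Lagrange type. Such conditions do not characterize global optimality under nonconvex constraints. This raises the question whether some discrete problem of finite size is exactly equivalent to the continuous one.

The basic nonconvex instance is a point mass moving among polyhedral obstacles, with componentwise bounds on velocity and acceleration. It is the kinodynamic planning problem of Canny, Donald, Reif and Xavier [6]. Ó'Dúnlaing [14] treated motion on a line; see also [10]. Canny, Rege and Reif [7] gave an exact algorithm for time-optimal motion in the plane, and theirs is the closest earlier result. In three dimensions the minimum-time problem is NP-hard and approximation algorithms are available [11, 15]; see the survey [17]. To our knowledge, no exact algorithm has been known there, even for disjoint convex obstacles.

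The difficulty is to bound the number of switchings. Optimal controls can switch infinitely often [12], and state constraints of higher order can cause this [16, 18]. We prove the following results in $\mathbb R^3$, for bounds in the maximum norm.

* Among convex polyhedra with $f$ facets in total and mutual distances at least $\delta>0$, every arc of duration at most $T$ can be replaced by one with $O(f(1+T/\sqrt\delta))$ parabolic pieces and the same duration and end states. No genericity or constraint qualification is needed.
* In any polyhedral domain, finitely many pieces suffice unless the arc stops at a corner, as defined in Section 2.
* For rational data and a bounded horizon, the optimal value is algebraic and can be computed exactly, provided that no optimal arc stops at a corner. This proviso is vacuous for separated convex obstacles.
* A corner with four faces can force infinitely many switchings.

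We do not settle whether an exact algorithm exists when optimal arcs stop at corners.

Section 2 contains definitions and an envelope lemma.

Section 3 treats the complement of one convex polyhedron. The main observation is that repeated visits to a half-space parallel to a coordinate axis can be merged. This is where dimension three matters.

Section 4 treats the intersection of two half-spaces by means of adjoint arcs.

Section 5 contains the main theorems and the example. A discrete approximation is used there to certify that the finite problem is exact.

Let $0<V\le\infty$, let $M\subset\mathbb R^3$ and $Q\subset[0,T]\times\mathbb R^6$ be closed, and let $\varphi$ be continuous. Our problem is

$$\text{minimize}\quad \varphi\big(b,x(b),x'(b)\big),\tag{1.1}$$
$$x''(t)\in[-1,1]^3,\quad\text{a.e. }t\in[0,b],\tag{1.2}$$
$$x(t)\in M,\quad x'(t)\in N=[-V,V]^3,\quad t\in[0,b],\tag{1.3}$$
$$x(0)=\alpha_0,\quad x'(0)=\beta_0,\quad \big(b,x(b),x'(b)\big)\in Q.\tag{1.4}$$

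Fixing $b$ gives a case of the problem in [8], and $\varphi=b$ gives the minimum-time problem. For motion from rest to rest in a polyhedral set, an upper bound $T$ is obtained by following a polygonal path and stopping at its vertices. By the Arzelà–Ascoli theorem, an optimal arc exists whenever the problem is feasible.

## 2. Preliminaries

We write $|\cdot|$ for the maximum norm. An *arc* is a function $x\in W^{2,\infty}([a,b];\mathbb R^3)$ with $|x''|\le1$ and $|x'|\le V$. Two arcs on the same interval are *equivalent* if their positions and velocities agree at both ends. Any portion of an arc may be replaced by an equivalent one.

A *$K$-spline* is an arc whose interval can be cut into at most $K$ intervals on which the acceleration is constant. It is *elementary* if these constants belong to $\{-1,0,1\}^3$. A sequence of $K$-splines with bounded initial states and time intervals has a subsequence converging to a $K$-spline, since the knots and accelerations range over compact sets.

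A *wedge* is the intersection of two closed half-spaces with linearly independent normals. A *model* is a set of one of three kinds:

1. the complement of an open convex polyhedron, possibly empty or unbounded;
2. a wedge;
3. a finite union $S$ of closed convex polyhedra such that $S+\prod_i\sigma_i[0,\infty)\subset S$ for some $\sigma\in\{-1,1\}^3$.

**Definition 2.1** *Let $M\subset\mathbb R^3$ be a finite union of closed convex polyhedra. A point of $M$ is a corner if it has no neighborhood in which $M$ coincides with a model. We call $M$ a polyhedral domain if it has finitely many corners. An arc stops at $z$ if $x(t)=z$ and $x'(t)=0$ for some $t$.*

A region bounded by a polyhedral surface with exactly two faces at each edge is a polyhedral domain, and its corners are among its vertices. The vertices of a convex obstacle that touches nothing else are not corners. Neither are the vertices of an enclosing box parallel to the axes.

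The next lemma is elementary and in the spirit of the bang-bang constructions of [7, 14].

**Lemma 2.2** *Let $y$ be a coordinate of an arc on $[a,b]$. There is an equivalent scalar arc $\bar y\ge y$ whose acceleration takes the values $1,0,-1,0,1$ in this order, some possibly omitted. Consequently, for every arc $x$ and every $\sigma\in\{-1,1\}^3$ there is an equivalent elementary 13-spline $\bar x$ with $\sigma_i(\bar x_i-x_i)\ge0$ for all $i$.*

**Proof** The velocity $v=y'$ lies between

$$v^-(t)=\max\{v(a)-t+a,\,-V,\,v(b)-b+t\},\qquad v^+(t)=\min\{v(a)+t-a,\,V,\,v(b)+b-t\}.\tag{2.1}$$

Put $v_c=\max\{v^-,\min\{c-t,v^+\}\}$. This is an admissible velocity with the same end values as $v$. It follows first $v^+$, then $c-t$, then $v^-$, so its slopes occur in the stated order. By continuity, we can choose $c$ with $\int v_c=\int v$.

Since $v(t)+t$ is nondecreasing, $v_c-v$ is first nonnegative and then nonpositive. Hence $\bar y=y(a)+\int_a^t v_c$ satisfies $\bar y\ge y$. For the last assertion, apply this to each $\sigma_ix_i$. □

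We also use the standard convex multiplier rule [13, Chapter 8].

**Proposition 2.3** *Let $D$ be a convex subset of a vector space. Let $J:D\to\mathbb R$, $G:D\to C([a,b];\mathbb R^m)$ and $E:D\to\mathbb R^l$ be affine. Suppose that $0\in\operatorname{int}E(D)$, and that some $u_0\in D$ satisfies $E(u_0)=0$ and $G(u_0)>0$ componentwise. If $u$ maximizes $J$ subject to $G\ge0$ and $E=0$, then it maximizes*

$$J+\sum_j\int G_j\,d\pi_j+\langle\lambda,E\rangle$$

*over $D$, for some $\lambda\in\mathbb R^l$ and finite nonnegative measures $\pi_j$ supported on $\{G_j(u)=0\}$.*

The data of (1.1)–(1.4) are called *rational* under the following conditions. The polyhedra defining $M$ and the quantities $T,\alpha_0,\beta_0,V$ are rational, with $V=\infty$ allowed. The function $\varphi$ is a rational polynomial, and $Q$ is given by nonstrict rational polynomial inequalities.

The first order theory of the real field has effective quantifier elimination [3], and its existential sentences are decidable in polynomial space [5]. In particular, a rational polynomial can be minimized exactly over a compact semialgebraic set defined over $\mathbb Q$. The minimum is algebraic, and an algebraic minimizer can be computed.

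## 3. Arcs that avoid one convex obstacle

The following lemma rests on a familiar fact: a plane whose normal has a dominant coordinate is the range of a projection of norm one in $\ell_\infty$; compare [4].

**Lemma 3.1** *Let $H=\{y:\langle m,y\rangle\ge c\}$, where $m\ne0$ has a zero coordinate. Let $x$ be an arc and put $\eta=\langle m,x\rangle-c$. Suppose that $s<t$ and*

$$\eta(s)\ge0,\qquad\eta(t)\ge0,\qquad\eta'(s)=\eta'(t)=0.$$

*Then $x|_{[s,t]}$ is equivalent to an arc in $H$.*

**Proof** After permuting and reflecting the coordinates and rescaling $\eta$, we have $m=(1,\gamma,0)$ with $|\gamma|\le1$. Reversing time if necessary, assume $\eta(t)\ge\eta(s)$. Choose $\kappa\in[0,1]$ such that

$$\tilde\eta(\tau)=\eta(s)+\kappa\int_s^\tau\max\{\eta',0\}$$

satisfies $\tilde\eta(t)=\eta(t)$. Then $\tilde\eta\ge0$ and $\tilde\eta'(s)=\tilde\eta'(t)=0$.

Keep $x_2$ and $x_3$, and put $\tilde x_1=\tilde\eta+c-\gamma x_2$. With $\chi=\kappa\mathbf 1_{\{\eta'>0\}}$, we have almost everywhere

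$$\tilde x_1'=\chi x_1'-(1-\chi)\gamma x_2',\qquad \tilde x_1''=\chi x_1''-(1-\chi)\gamma x_2''.$$

Thus the velocity and acceleration bounds both hold. □

**Proposition 3.2** *There is an absolute constant $C_0$ with the following property. Let $O\subset\mathbb R^3$ be an open convex polyhedron with $f\ge1$ facets. Every arc that avoids $O$ is equivalent to an elementary $C_0f$-spline that avoids $O$.*

**Proof** Project $O$ along each coordinate axis. Each projection is an open convex polygon, possibly unbounded, whose sides are images of edges or facets of $O$. For every side, take the closed outer half-plane and its preimage in $\mathbb R^3$. This gives a family $\mathcal H$ of half-spaces disjoint from $O$, each with a normal having a zero coordinate. By Euler's formula, $\#\mathcal H$ is at most a constant multiple of $f$.

There are two kinds of intervals on which an arc avoiding $O$ can be replaced by an elementary 13-spline avoiding $O$.

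*(a) The arc lies in one $H\in\mathcal H$.* Apply Lemma 2.2 with the signs of the inner normal of $H$.

*(b) At interior times the arc lies in no member of $\mathcal H$.* Then, for each $i$, the line through $x(t)$ parallel to the $i$-th axis meets $O$. By convexity it meets $O$ on exactly one side of $x(t)$. Let $\sigma_i(t)$ be the sign pointing to the other side. Since $O$ is open, $\sigma_i$ is locally constant, hence constant.

If $\{\langle m,\cdot\rangle\ge c\}$ is a half-space containing $x(t)$ and disjoint from $O$, then $\sigma_im_i>0$ for every $i$. Therefore $x(t)+\prod_i\sigma_i[0,\infty)$ misses $O$, and Lemma 2.2 applies again.

It remains to produce few intervals of these kinds. For $H\in\mathcal H$, define $\eta_H$ along the given arc as in Lemma 3.1, and put

$$Z_H=\{t:\eta_H(t)\ge0,\ \eta_H'(t)=0\}.$$

These sets are compact. Let $s_1$ be the first time in their union, choose $H_1$ with $s_1\in Z_{H_1}$, and put $t_1=\max Z_{H_1}$. Repeat from time $t_1$, using only half-spaces not yet chosen, for as long as possible. We obtain at most $\#\mathcal H$ nonoverlapping intervals $[s_j,t_j]$. On each, Lemma 3.1 reduces the arc to case (a).

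Let $[p,q]$ be one of the remaining intervals. Its interior meets no $Z_H$. A component of $\{\eta_H\ge0\}\cap[p,q]$ containing neither endpoint would contain a local maximum of $\eta_H$, which is impossible. Thus the times in $[p,q]$ spent in $H$ form at most an initial and a final segment.

Taking the longest initial and the longest final segment over all $H$, we cut $[p,q]$ into at most three intervals of kind (a) or (b). The total number of intervals is at most $4\#\mathcal H+3$. □

## 4. Arcs in a wedge

**Proposition 4.1** *For every wedge $W$ there are $h>0$ and $K$, depending only on its normals and on $V$, such that every arc in $W$ of duration at most $h$ is equivalent to a $K$-spline in $W$. For rational normals and rational or infinite $V$, these constants are computable.*

**Proof** *Step 1. Reductions.* Write $W=\{\eta_1\ge0,\eta_2\ge0\}$, where $\eta_j$ is affine with gradient $m^j$. If $m_i^1m_i^2\ge0$, Lemma 2.2 replaces $x_i$ by a scalar 5-spline without decreasing $\eta_1$ or $\eta_2$. We cut at its knots and keep this coordinate fixed. After reflecting the other $k\le3$ coordinates, we have

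$$\eta_1=q_1(t)+\sum_{i=1}^kA_ix_i,\qquad\eta_2=q_2(t)-\sum_{i=1}^kB_ix_i,\qquad A_i,B_i>0,\tag{4.1}$$

where $q_1,q_2$ are polynomials of degree at most two. We may assume $k\ge1$.

Suppose $k=3$. If initially $|\eta_j'|>h\|m^j\|_1$, then $\eta_j$ is monotone, hence nonnegative, along every equivalent arc. Lemma 2.2 then deals with the other constraint.

Otherwise, the velocities of all equivalent arcs lie within a constant times $h$ of one vector $se$. Here $s\ge0$ and $e$ is a unit vector along the edge of $W$. For small $h$ this gives

$$x_i'=V\ \Longrightarrow\ e_i>0,\qquad x_i'=-V\ \Longrightarrow\ e_i<0.\tag{4.2}$$

For any $k$, multiply the coordinates $x_1,\dots,x_k$ by $1-\varepsilon$, and replace $q_j$ by $(1-\varepsilon)q_j+\varepsilon$. All constraints now hold with a positive margin, and (4.2) persists. Perturb the $A_i$ slightly so that the ratios $\rho_i=A_i/B_i$ are distinct and the margin remains positive. By compactness of $K$-splines, it suffices to treat the perturbed problem with a bound that is uniform as the perturbations tend to zero.

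*Step 2. Adjoint arcs.* Among equivalent arcs with $\eta_1,\eta_2\ge0$, choose one maximizing $\int\eta_1\,dt$. Write $v=x'$ and $u=x''$.

Apply Proposition 2.3, with $D$ the set of accelerations bounded by one. The inequalities are the position and velocity constraints, and the equalities are the terminal conditions. The hypotheses hold by the margin in Step 1 and the controllability of the double integrator.

Let $\pi_1,\pi_2$ be the multipliers of $\eta_1,\eta_2$, and put $d\mu=dt+d\pi_1$ and $d\theta=d\pi_2$. Integration by parts gives functions $p_i$ of bounded variation and constants $c_i$ such that

$$u_i\in\operatorname{sign}p_i,\qquad dp_i=-n_i\,dt+d\nu_i,\qquad n_i=c_i+\theta-\rho_i\mu.\tag{4.3}$$

Here $\operatorname{sign}0=[-1,1]$. The measure $\nu_i$ is nonnegative on $\{v_i=V\}$, nonpositive on $\{v_i=-V\}$, and zero elsewhere. The function $\mu$ is strictly increasing. The function $\theta$ is nondecreasing and is locally constant where $\eta_2>0$.

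Suppose $v_i(t)=V$ at an interior time. Then $p_i(t-)\ge0\ge p_i(t+)$, since otherwise $v_i$ would exceed $V$ nearby. But $p_i$ can only jump upward there, so both limits are zero. The case $v_i(t)=-V$ is symmetric. Thus $p_i$ is continuous in the interior and vanishes on $\{|v_i|=V\}$.

The derivative of a continuous function of bounded variation gives no mass to a level set. It follows that $p_i$ is Lipschitz and that, almost everywhere,

$$p_i'=-n_i\ \text{ on }\{|v_i|<V\},\qquad p_i'=0\ \text{ and }\ n_iv_i\ge0\ \text{ on }\{|v_i|=V\}.\tag{4.4}$$

By (4.3), on any subinterval $v_i$ maximizes $\int n_iv_i$ among admissible velocities with the same end values. If $n_i$ has a strict sign there, $v_i$ is therefore one of the envelopes (2.1). Hence, on any open interval,

$$\begin{aligned}n_i>0&\ \Longrightarrow\ u_i\text{ takes the values }1,0,-1\text{ in this order},\\ n_i<0&\ \Longrightarrow\ u_i\text{ takes the values }-1,0,1\text{ in this order},\end{aligned}\tag{4.5}$$

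with some values possibly omitted.

*Step 3. The induction.* A *piece* is a maximal interval on which $u$ is constant. We prove the following for $l=1,2,3$. If all but $l$ of $u_1,\dots,u_k$ are constant on an open interval $I$, then $I$ has at most $K_l$ pieces. We number those $l$ coordinates first.

Call a function a *valley* if it is first nonincreasing and then nondecreasing. On a component of $\{\eta_2>0\}$, each $n_i$ is strictly decreasing. By (4.5), each $u_i$ is then a valley with at most five intervals of constancy.

An *excursion* is such a component $(s,t)$ with both endpoints in $I$. Put $w=-\eta_2''$, so that $w=\sum_{i\le l}B_iu_i+\text{const}$ on $I$. Both $\eta_2$ and $\eta_2'$ vanish at the ends of an excursion. Therefore

$$w(s+)<0,\qquad w(t-)<0,\qquad w>0\text{ on some piece inside }(s,t).\tag{4.6}$$

For $l=1$, the function $w$ would be a valley on an excursion, so there are no excursions. The contact set $\{\eta_2=0\}\cap I$ is then an interval, on which $w=0$ determines $u_1$. Thus $K_1=11$ suffices.

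Let $l\ge2$. The differences $n_i-n_j$ are strictly monotone. Cutting $I$ into at most four open intervals and renumbering, we may assume

$$n_1>\dots>n_l,$$

with gaps bounded away from zero on compact subintervals. If $n_1>0$ throughout an interval, or $n_l<0$ throughout it, then (4.5) and induction give at most $3K_{l-1}$ pieces there. Every point of $I$ has a left and a right neighborhood of one of these kinds. Hence the pieces are locally finite in $I$.

*Step 4. The case $l=2$, and the case $l=3$ with $e_2\le0\le e_3$.* Put $g=\sum_{2\le i\le l}B_iu_i$. We first arrange that $g$ determines $u_2,\dots,u_l$ and is a valley on each excursion. For $l=2$ this already holds.

Let $l=3$. By (4.2), $v_2$ can attain only the bound $-V$, and $v_3$ only the bound $V$. By (4.4) and $n_2>n_3$, almost every time falls under one of three cases:

* neither bound is attained, and $(p_2-p_3)'=n_3-n_2<0$;
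* $v_2=-V$, and $(p_2-p_3)'=n_3<n_2\le0$;
* $v_3=V$, and $(p_2-p_3)'=-n_2<-n_3\le0$.

After one more cut, $p_2-p_3$ has a fixed strict sign. By (4.3), $(u_2,u_3)$ then lies on a fixed path consisting of two sides of the square $[-1,1]^2$ and joining $(-1,-1)$ to $(1,1)$. On this path both coordinates are nondecreasing functions of $g$. Since both are valleys on an excursion, so is $g$.

In each excursion $(s,t)$ choose one piece $J$ with $w>0$, and call it a *peak*. Once $n_1\le0$ within the excursion, all $u_i$ are nondecreasing until $t$, and (4.6) gives $w<0$ from then on. Hence $n_1>0$ from $s$ through $J$, and

$$u_1(s+)\ge u_1(J).\tag{4.7}$$

Since $w(s+)<0<w(J)$, we get $g(s+)<g(J)$. The valley property and $w(t-)<0$ now give

$$g(t-)\ge g(J),\qquad u_1(t-)<u_1(J).\tag{4.8}$$

A piece contained in the contact set is a *slide*. Peaks and slides are called *marked*. Let $J,J'$ be consecutive marked pieces. Exactly one contact time $t$ separates them, and (4.6)–(4.8) give

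$$g(t-)\ge g(J),\quad u_1(t-)\le u_1(J),\quad u_1(J')\le u_1(t+),\quad w(t+)\le0\le w(J).\tag{4.9}$$

We claim that $u_1(J')\le u_1(J)$, and that equality is possible only when $J$ is a slide and $J'$ is a peak.

Suppose first that $g(t+)\ge g(t-)$. Then (4.9) gives $u_1(J')\le u_1(t+)\le u_1(J)$. Equality throughout would force $w(J)=w(t+)=0$ and $g(J)=g(t+)$. Then $J$ and $J'$ would be adjacent slides with the same acceleration, contrary to maximality.

Suppose next that $g(t+)<g(t-)$. Some $u_i$ with $i\ge2$ jumps downward at $t$. By (4.5), $n_i(t-)\ge0$ or $n_i(t+)\ge0$, so $n_1(t-)>0$ or $n_1(t+)>0$. We show that $u_1$ does not jump upward at $t$. Any jump requires $p_1(t)=0$, and we apply (4.4).

* If $n_1(t+)>0$, then just after $t$ either $v_1\equiv V$ or $p_1$ is strictly decreasing. In the first case $u_1(t-)\ge0=u_1(t+)$. In the second, $u_1(t+)=-1$.
* If $n_1(t-)>0$, the same argument just before $t$ gives $u_1(t-)=0\ge u_1(t+)$ or $u_1(t-)=1$.

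Thus $u_1(J')\le u_1(t-)\le u_1(J)$. If $J$ is a peak, the last inequality is strict. If $J$ is a slide, then $w(t+)<0$, so $J'$ is a peak. The claim follows.

On a piece where $u_i\notin\{-1,0,1\}$, we have $p_i=0$ and hence $n_i=0$ almost everywhere. This can happen for at most one $i$, and only on a slide, where $w=0$ determines its value from the others. Therefore $u_1$ has at most $12$ possible values, and there are at most $24$ marked pieces. The number of slides and excursions is thus bounded. Each component of $\{\eta_2>0\}$ contains at most $13$ pieces, so the total is bounded.

*Step 5. The remaining cases with $l=3$.* Time reversal changes the signs of $v$, $e$ and the $n_i$, and reverses the order of the indices. It reduces the case $e_1\le0\le e_2$ to Step 4. If neither this case nor that of Step 4 occurs, then $\sum B_ie_i=0$ implies

$$e_1>0>e_3.$$

Let $\tilde e$, close to $e$, span the edge of the perturbed wedge. Since $\sum B_i\tilde e_i=\sum A_i\tilde e_i=0$, formula (4.3) shows that

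$$\Gamma=\sum_iB_i\tilde e_in_i=B_1\tilde e_1(n_1-n_2)+B_3|\tilde e_3|(n_2-n_3)$$

is a positive constant on $I$. Consequently

$$c\Gamma\le n_1-n_3\le C\Gamma,$$

where $c,C>0$ depend only on $W$.

The normals of $W$ are independent, so some $|\rho_i-\rho_j|$ is bounded below uniformly in the perturbation. Since $n_i-n_j=\text{const}-(\rho_i-\rho_j)\mu$, the oscillation of $\mu$ on $I$ is at most $C'\Gamma$, with $C'$ depending only on $W$. We can therefore cut $I$ into a bounded number of open intervals on which $\rho_1\mu$ has oscillation less than $c\Gamma$.

On such an interval, once $n_3\ge0$ we have $n_1\ge c\Gamma$, and $n_1$ stays positive afterwards. The interval thus splits into a part with $n_3<0$ and a part with $n_1>0$. It has at most $6K_2$ pieces.

This completes the induction. All constants used can be computed from the normals and $V$. □

## 5. Main results

We begin with separated convex obstacles.

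**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let $M=\mathbb R^3\setminus(O_1\cup\dots\cup O_r)$, where the $O_j$ are open convex polyhedra with $f\ge1$ facets in total and mutual distances at least $\delta>0$. Every arc in $M$ of duration at most $T$ is equivalent to an elementary $K$-spline in $M$, where*

$$K=\big\lceil Cf\big(1+T/\sqrt\delta\big)\big\rceil.\tag{5.1}$$

**Proof** Cut the time interval into at most $1+2T/\sqrt\delta$ intervals of length at most $\sqrt\delta/2$. Consider one of them, starting at $s$, and put $\ell(t)=x(s)+(t-s)x'(s)$. Every arc with this initial state stays within $\delta/8$ of $\ell(t)$.

By convexity, the sets

$$J_j=\{t:\operatorname{dist}(\ell(t),O_j)\le\delta/8\}$$

are closed intervals, possibly empty. They are pairwise disjoint. Apply Proposition 3.2 with $O_j$ on $J_j$, and Lemma 2.2 on the remaining intervals.

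The resulting arc has the same initial state, so it could meet $O_j$ only during $J_j$, where it avoids $O_j$ by construction. It has at most $C_0f+13(r+1)$ pieces. Summing over the time intervals proves (5.1). □

For general domains, the bound depends on how far the arc stays from stopping at a corner.

**Theorem 5.2** *Let $M$ be a polyhedral domain and let $R,T,\varepsilon>0$. There is $K=K(M,V,R,T,\varepsilon)$ such that every arc in $M$ of duration at most $T$ that satisfies $|x|,|x'|\le R$ and*

$$\max\{|x(t)-z|,\,|x'(t)|\}\ge\varepsilon\quad\text{for all }t\text{ and all corners }z\tag{5.2}$$

*is equivalent to a $K$-spline in $M$. For rational data, $K$ is computable. In particular, every arc in $M$ that does not stop at a corner is equivalent to a spline in $M$.*

**Proof** At a point $y\in M$ that is not a corner, the tangent cone of $M$, translated to $y$, is a model and coincides with $M$ near $y$. Only finitely many sets arise in this way. By Lemma 2.2 and Propositions 3.2 and 4.1, there are $h_0,K_0$ such that every arc of duration at most $h_0$ in one of these models is equivalent to a $K_0$-spline in that model.

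It therefore suffices to cut the given arc into a bounded number of portions of duration at most $h_0$ with the following property. All arcs equivalent to a given portion lie in a set on which $M$ coincides with one model.

Choose $r\le\varepsilon$ so that $M$ is conical in the ball of radius $r$ about each corner. In such a ball, the models at points other than the corner are invariant under dilations about the corner. Compactness of the sphere of directions now gives $\omega\in(0,1/4)$ with this property: within the ball, on any cone whose unit directions are within $4\omega$ of a fixed unit vector, $M$ either coincides with one model or contains only the apex.

There is likewise $\lambda>0$ such that $M$ coincides with a model in the ball of radius $\lambda$ about each $y\in M$ with $|y|\le R$ at distance at least $r/2$ from the corners.

Cut time into intervals of length at most $h$, where

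$$h\le\min\{h_0,\omega\varepsilon\},\qquad(R+h)h<\min\{\lambda,r/2\}.$$

A portion starting at distance at least $r/2$ from the corners needs no further cuts.

Consider a portion starting closer than this to a corner, which we take as the origin. Its initial velocity $v$ satisfies $|v|\ge\varepsilon$. Any replacement of a subportion stays in the ball of radius $r$, and its velocities are within $\omega|v|$ of $v$. Let $t_0$ minimize $|x(t)|$ on the portion, and put $d=|x(t_0)|$. Cut at $t_0$ and at $t_0\pm d/(\omega|v|)$, if these times occur.

On either outer part, every equivalent arc $y$ satisfies

$$|y(t)-(t-t_0)v|\le d+\omega|v||t-t_0|\le2\omega|v||t-t_0|.$$

Its directions are therefore within $4\omega$ of $v/|v|$ on the later part, and of $-v/|v|$ on the earlier part.

If $d>0$, cut the two inner parts into at most $2\omega^{-2}+2$ intervals of length at most $\omega d/|v|$. On each, every equivalent arc stays within $2\omega d$ of its initial point, whose norm is at least $d$. Its directions are again within $4\omega$ of a fixed one.

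This gives the required subdivision. For rational $M$, suitable $r,\omega,\lambda$ can be found by quantifier elimination, so the bound is computable. □

Let $(P_K)$ be problem (1.1)–(1.4) restricted to $K$-splines. Its unknowns are step lengths $\tau_j\ge0$ and accelerations $u_j\in[-1,1]^3$, and its states satisfy

$$x_{j+1}=x_j+\tau_jv_j+\tfrac12\tau_j^2u_j,\qquad v_{j+1}=v_j+\tau_ju_j,\qquad j=0,\dots,K-1.$$

The constraints (1.3) are imposed along each parabola. Let $m_K$ be its value, with $m_K=+\infty$ if it is infeasible. For rational data its feasible set is compact and semialgebraic over $\mathbb Q$, so it can be solved exactly.

**Corollary 5.3** *Let $M$ be as in Theorem 5.1, and let $K$ be given by (5.1). A feasible arc of (1.1)–(1.4) is optimal if and only if its cost equals $m_K$.*

*For rational data, feasibility is decidable in space polynomial in the input length and in $T/\sqrt\delta$. If the problem is feasible, its optimal value is algebraic, and this value and an optimal arc can be computed exactly.*

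**Proof** Equivalent arcs have the same cost and satisfy the same end conditions. By Theorem 5.1, the optimal value is therefore $m_K$.

For the space bound, cut each parabola at its isolated intersections with the facet planes. This leaves at most $(2f+1)K$ pieces. Each piece lies, for each obstacle, in one of its closed outer facet half-spaces. Nonnegativity of a quadratic on an interval is expressed by a fixed quantifier-free formula in its coefficients and the endpoints. Hence feasibility is an existential sentence of size polynomial in $K$ and the input length, and [5] applies. □

In a general domain a suitable $\varepsilon$ in (5.2) is not known in advance. It can be found by discrete approximation.

**Theorem 5.4** *There is an algorithm with the following properties. Its input is problem (1.1)–(1.4) with rational data and a polyhedral domain $M$. Whenever it terminates, it correctly reports infeasibility or returns the exact algebraic optimal value and an optimal spline. It terminates whenever no optimal arc stops at a corner, in particular whenever $M$ has no corners.*

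**Proof** Choose a rational $R$ bounding the positions and velocities of all arcs from $(\alpha_0,\beta_0)$ up to time $T$. For $\varepsilon=1,\frac12,\frac13,\dots$, compute the number $K(\varepsilon)$ of Theorem 5.2 and solve $(P_{K(\varepsilon)})$.

Choose an integer $n\ge(R+1)T/\varepsilon$. Decide whether there are $b\in[0,T]$ and $x_j\in M$, $v_j\in N$, $0\le j\le n$, such that, with $\tau=b/n$,

$$\begin{gathered}|v_{j+1}-v_j|\le\tau,\qquad|x_{j+1}-x_j-\tau v_j|\le\tau^2/2\qquad(0\le j<n),\\ (x_0,v_0)=(\alpha_0,\beta_0),\qquad(b,x_n,v_n)\in Q,\qquad\varphi(b,x_n,v_n)\le m_{K(\varepsilon)},\\ |x_j-z|\le2\varepsilon\ \text{ and }\ |v_j|\le2\varepsilon\quad\text{for some }j\text{ and some corner }z.\end{gathered}\tag{5.3}$$

If (5.3) has no solution, stop and return the answer for $(P_{K(\varepsilon)})$.

Suppose the algorithm stops. A feasible arc of cost at most $m_{K(\varepsilon)}$ that violated (5.2) would give a solution of (5.3) by sampling. Thus every such arc satisfies (5.2) and is equivalent to a feasible $K(\varepsilon)$-spline. The answer is therefore correct, including when $m_{K(\varepsilon)}=+\infty$.

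Suppose it never stops. Interpolate solutions of (5.3) linearly and let $\varepsilon\to0$. By the Arzelà–Ascoli theorem, a subsequence converges to a feasible arc $x$ that stops at a corner. In particular, an optimal arc exists.

If no optimal arc stops at a corner, Theorem 5.2 applied to one of them shows that $m_{K(\varepsilon)}$ is the optimal value for all small $\varepsilon$. The cost inequality in (5.3) then makes $x$ optimal, a contradiction. □

Finally, we show that the restriction concerning corners cannot be removed from Theorem 5.2. The example is self-similar, as is Fuller's [12].

**Example 5.5** *Let $V\ge4$. In the convex cone*

$$S=\{x:\ |7x_1+6x_2|\le3x_3,\ \ |7x_2-6x_1|\le3x_3\}$$

*there is a rational initial state from which exactly one viable arc of duration one starts, and this arc has infinitely many switchings. There is also a rational polyhedral domain in which the unique time-optimal arc between two rest positions has infinitely many switchings.*

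**Proof** Write $X=x_1+ix_2$ and

$$P(t)=P_1(t)+iP_2(t)=\frac{1+i}{2}t^2+\frac{4+2i}{5}t+\frac{4+i}{17}.$$

Direct substitution gives $P(-\frac12)=\frac i4P(-1)$ and $P'(-\frac12)=\frac i2P'(-1)$. Hence the rules

$$\tilde X=P\ \text{ on }[-1,-\tfrac12],\qquad\tilde X(t/2)=\tfrac i4\tilde X(t),\qquad\tilde x_3=t^2/2$$

define an arc on $[-1,0]$ that ends at rest at the origin. Its acceleration $\tilde X''$ equals $i^k(1+i)$ on $(-2^{-k},-2^{-k-1})$.

On $[-1,-\frac12]$ we have

$$\begin{aligned}3\tilde x_3+(7\tilde x_1+6\tilde x_2)&=8(t+\tfrac12)^2,&3\tilde x_3-(7\tilde x_1+6\tilde x_2)&=-5t^2-8t-2,\\ 3\tilde x_3+(7\tilde x_2-6\tilde x_1)&=2t^2-2t-1,&3\tilde x_3-(7\tilde x_2-6\tilde x_1)&=(t+1)^2.\end{aligned}$$

All four expressions are nonnegative there. The cone $S$ is invariant under dilations and under $X\mapsto iX$, so the whole arc lies in $S$.

Let $x$ be any arc in $S$ with the same state at $-1$, and put $\eta=7x_1+6x_2+3x_3$. Since $\eta''\le16$, we have $\eta(t)\le8(t+\frac12)^2$. Viability at $-\frac12$ forces $x''=(1,1,1)$ on $[-1,-\frac12]$. Self-similarity and induction give $x=\tilde x$. This proves the first assertion.

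For the second, extend $\tilde x$ backward to $[-8,0]$. Put $\tilde x_3=t^2/2$ on $[-4,0]$ and $\tilde x_3=16-(t+8)^2/2$ on $[-8,-4]$. Put $\tilde X=P$ on $[-3,-1]$, and use the constant acceleration $\tilde X''=P'(-3)/5$ on $[-8,-3]$. This is an arc starting at rest.

Let $M=(S\cap\{x_3\le\frac12\})\cup M'$, where $M'$ is defined by $x_3\ge\frac12$ and

$$P_j(-3)-L|x_3-\tfrac92|\le x_j\le P_j(-2)+L|x_3-2|,\qquad j=1,2.$$

For a large integer $L$, the horizontal sections of $M'$ are nondegenerate rectangles, and the lowest contains the corresponding section of $S$ in its interior. Thus $M$ is a polyhedral domain. For large $L$ it contains $\tilde x$, because $\tilde X$ is Lipschitz and $\tilde x_3$ crosses each of the levels $\frac92$ and $2$ once, with nonzero speed.

Moving the third coordinate from rest at $16$ to rest at $0$ takes time at least $8$, so $\tilde x$ is time-optimal. Any other optimal arc $x$ on $[-8,0]$ must have $x_3=\tilde x_3$.

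The functions $x_j-P_j$, $j=1,2$, are then concave, nonnegative at $-3$ and nonpositive at $-2$. They are therefore nonpositive at $-\frac12$, and $\eta(-\frac12)\ge0$ forces both to vanish there. By concavity they vanish on $[-3,-\frac12]$, and the first assertion gives $x=\tilde x$ on $[-3,0]$. Thus every optimal arc has infinitely many switchings.

To make the optimal arc unique, it remains to fix its initial portion. Use the starting point $x_j=P_j(-3)-\frac12P_j'(-3)(5-s_j)-\frac12 s_jP_j'(-3)+\frac14(25-P_j'(-3)^2)$, where $s_j=(5-P_j'(-3))/2$; that is,

$$x_j(-8)=P_j(-3)-\tfrac52P_j'(-3)+\tfrac14\big(25-P_j'(-3)^2\big),\qquad j=1,2.$$

On $[-8,-3]$, replace the constant acceleration of $\tilde x_j$ by $-1$ for time $s_j$, followed by $+1$. Here $s_1=18/5$ and $s_2=19/5$, so the velocity bound holds. Among controls taking the velocity from $0$ to $P_j'(-3)$ in time $5$, this one uniquely minimizes the displacement, and it ends exactly at $P_j(-3)$. Choose $L$ large for this arc. The preceding argument is unchanged and fixes the state at $-3$, which now determines the initial portion as well. □
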